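# INTERCHANGING THE ROLES OF THE MULTIPLIERS GIVES LINEAR CONVERGENCE ON DEGENERATE TAME PROGRAMS WITH GENERIC BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multipliers method of Avelino and Vicente updates the multipliers of the bounds and estimates those of the equality constraints by least squares. We ask whether this reversal of the traditional arrangement can change the convergence behavior, and we show that it can.

Let the problem functions be $C^2$ and tame (semialgebraic, for instance), with a constraint Jacobian of full rank. For almost every vector of bounds, the multipliers of the bounds obey a Lipschitz error bound, however degenerate the solutions are. Consequently the multipliers and the optimality residuals converge Q-linearly for a small fixed penalty parameter, provided that the start is nearly feasible, the inner solver is a descent method, and the primal iterates stay in a compact set. No second-order condition is assumed, and neither the objective nor the equalities are perturbed.

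The traditional method lacks this property. On a class of constrained eigenvalue problems, local minimizers of its subproblems stay away from feasibility for every bound, every fixed penalty parameter, and every choice of multipliers. At an exceptional bound the comparison can be reversed.

**Key words.** Nonlinear Programming, Multipliers Methods, Augmented Lagrangian, Error Bounds, Degeneracy.

**AMS subject classifications.** 49M37, 90C30, 90C31

## 1. Introduction

The problem studied in this paper is

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\ \ x\in b+C, \tag{1.1}$$

with $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ defined on an open set $\Omega\subset\mathbb R^n$, and with $C$ closed and convex. The main case is $C=\mathbb R^n_+$, that is, $x\ge b$, and we always call $b$ the vector of bounds.

Write $\ell(x,\lambda)=f(x)+h(x)^\top\lambda$. The traditional multipliers method [3, 6] minimizes

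$$L(x;\lambda,\mu)=\ell(x,\lambda)+\frac1{2\mu}\|h(x)\|^2$$

over $b+C$ and then replaces $\lambda$ by $\lambda+h(x)/\mu$. Avelino and Vicente [2], working with $x\ge0$, keep instead an estimate $w$ of the multipliers of the bounds. They minimize

$$P(x;w,\mu)=L(x;\lambda(x,w),\mu),\qquad \lambda(x,w)=-(\nabla h^\top\nabla h)^{-1}\nabla h^\top(\nabla f-w),$$

and then replace $w$ by $\nabla P(x;w,\mu)$. Under nondegeneracy, strict complementarity, and second-order sufficiency, they recover the local rate of the traditional method. This leaves a natural question: *is anything gained by the interchange?*

The gain appears at degenerate solutions. Fix tame $C^2$ functions $f$ and $h$, with $\nabla h$ of full rank, and a tame set $C$. We prove the following for all $b$ outside a closed set of measure zero.

- On compact sets, the error in $w$ is at most a constant times the Karush-Kuhn-Tucker (KKT) residual, once that residual is small. This can fail for $x$ and for $\lambda$.
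- From any initial $w$ and any nearly feasible point, with $\mu$ small, a descent inner solver, and iterates in a compact set, the method of [2] has multipliers and residuals converging Q-linearly with ratio $O(\mu)$. For inner solvers of projected gradient type, the primal iterates converge as well.

We also give polynomial problems for which, at every bound, all local minimizers of $L(\cdot;\lambda,\mu)$ satisfy $\|h\|\ge\min\{1,c\mu\}$, with $c>0$ independent of $\lambda$. On them no update of $\lambda$ improves the order of accuracy of the quadratic penalty method.

Linear rates for the traditional method are known under second-order sufficiency alone [13], under noncriticality of the multiplier [15], and under primal-dual error bounds [7]. These conditions isolate the primal solution. The analysis in [18] rests on a local saddle point of $L$. The problems just mentioned have neither isolated solutions nor such saddle points.

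Second-order conditions do hold generically when the objective is tilted and the constraints are shifted [11, 19]. Such perturbations remove the degeneracy by destroying the symmetries of a model. Shifting only the inequalities is known to yield a constraint qualification [5]. It can leave the second-order degeneracy in place, and our point is that the method of [2] is insensitive to what remains.

Smooth exact penalty functions [12, 21] avoid multiplier updates under rank conditions involving the active bounds. For equality constraints, a linearized method attains an $O(\epsilon^{-2})$ bound with a fixed penalty parameter [16]. Those algorithms are different, and our negative result does not concern them.

Section 2 states the method, and section 3 gives the error bound. Convergence is analyzed in section 4, and the two methods are compared in section 5. Section 6 contains final comments. The geometric result behind the error bound, theorem 3.1, is proved in the appendix.

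## 2. The multipliers method

We work under two assumptions.

**A.1** The functions $f$ and $h$ are of class $C^2$, and $\nabla h(x)\in\mathbb R^{n\times m}$ has rank $m$ at every $x\in\Omega$. The set $C$ is nonempty, closed, and convex.

**A.2** The data $\Omega$, $f$, $h$, $C$ are tame, that is, definable in one o-minimal structure on the real field [9, 10].

Semialgebraic data satisfy A.2, as do data built with exponentials and logarithms. Real analytic functions are covered after restriction to a finite union of bounded open boxes with closures in $\Omega$. The set $C$ may be an orthant, a box, or a semidefinite cone.

Put

$$M=\{x\in\Omega:h(x)=0\},\qquad B=\nabla h(\nabla h^\top\nabla h)^{-1},\qquad \Pi=I-B\nabla h^\top .$$

Then $\Pi$ is the orthogonal projector onto the null space of $\nabla h^\top$, $B^\top\nabla h=I$, and $B^\top\Pi=0$. By A.1, near any compact subset of $M$,

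$$\operatorname{dist}(x,M)=O(\|h(x)\|). \tag{2.1}$$

For $s\in C$ let $\mathcal N(s)=\{w:w^\top(s'-s)\ge0\text{ for all }s'\in C\}$. This cone-valued map has a closed graph. A pair $(x,w)$ is *complementary* if $x\in\Omega\cap(b+C)$ and $w\in\mathcal N(x-b)$. For the orthant this means $x\ge b$, $w\ge0$, and $w^\top(x-b)=0$. The *residual* is

$$r(x,w)=\|h(x)\|+\|\Pi(x)(\nabla f(x)-w)\|,$$

and a *KKT pair* is a complementary pair with zero residual.

**ALGORITHM 2.1.**

Step 0. Choose $x_0\in\Omega\cap(b+C)$, $w_0\in\mathbb R^n$, $\mu_0>0$, $\sigma\ge0$, and $\tau\in(0,1]$.

Step 1. For $k=0,1,2,\dots$ do

- **1.1** Find a complementary pair $(x_{k+1},w_{k+1})$ such that
$$\|\nabla P(x_{k+1};w_k,\mu_k)-w_{k+1}\|\le\sigma\mu_k\|w_{k+1}-w_k\|, \tag{2.2}$$
$$P(x_{k+1};w_k,\mu_k)\le P(x_k;w_k,\mu_k). \tag{2.3}$$
- **1.2** Choose $\mu_{k+1}\in[\tau\mu_k,\mu_k]$.

For $\sigma=0$, condition (2.2) is the update of [2] at a stationary point of the subproblem. Condition (2.3) holds for any descent method started at $x_k$. We write $r_k=r(x_k,w_k)$.

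The gradient of $P$, computed in [2], is

$$\nabla P(x;w,\mu)=w+\Pi(\nabla f-w)+\nabla_x\lambda(x,w)\,h+\frac1\mu\nabla h\,h, \tag{2.4}$$

where

$$\nabla_x\lambda(x,w)=-\nabla^2_{xx}\ell(x,\lambda(x,w))B-R^\top(\nabla h^\top\nabla h)^{-1} \tag{2.5}$$

and row $i$ of $R$ is $(\Pi(\nabla f-w))^\top\nabla^2h_i$.

**LEMMA 2.2.** *Let A.1 hold, let $K\subset\Omega$ be compact, and let $\omega>0$. There is $c_0\ge1$ with the following property. If $x\in K$, $\|w\|\le\omega$, $0<\mu\le1/c_0$, $v\in\mathbb R^n$, and $e=\nabla P(x;w,\mu)-v$, then*

$$r(x,v)\le c_0\,(\mu\|v-w\|+\|e\|), \tag{2.6a}$$
$$\mu\|v-w\|\le c_0\,(\mu+\|h(x)\|)+\mu\|e\|. \tag{2.6b}$$

*Proof.* Let $c\ge1$ bound $\|\nabla h\|$, $\|B\|$, $\|\nabla f-w\|$, and $\|\nabla_x\lambda\|$ for these $x$ and $w$, and let $\mu\le1/(2c^2)$. By (2.4),

$$v-w+e=\Pi(\nabla f-w)+\nabla_x\lambda\,h+\mu^{-1}\nabla h\,h .$$

Multiplication by $\mu$ gives (2.6b). Multiplication by $\mu B^\top$ gives

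$$\|h\|\le c\mu(\|v-w\|+\|e\|)+c^2\mu\|h\|,$$

so $\|h\|\le2c\mu(\|v-w\|+\|e\|)$. Multiplication by $\Pi$ gives $\Pi(\nabla f-v)=\Pi(e-\nabla_x\lambda\,h)$, so $r(x,v)\le(1+c)\|h\|+\|e\|$. The last two bounds imply (2.6a). □

## 3. An error bound for the explicit multipliers

For generic $b$, the values of $f$ at KKT points form finitely many smooth functions of $b$. The next theorem shows that their gradients control the multipliers, even at points that are only approximately stationary.

**THEOREM 3.1.** *Let A.1–A.2 hold. There is a closed definable set $E\subset\mathbb R^n$ of measure zero such that, for each $b\notin E$, there are $C^2$ functions $q_1<\dots<q_J$ near $b$, with $J\ge0$, having the following properties.*

*(i) If $(x,w)$ is complementary, $h(x)=0$, and $\Pi(x)w=0$, then $w=0$.*

*(ii) Every KKT pair $(x^*,w^*)$ satisfies $f(x^*)=q_j(b)$ and $w^*=\nabla q_j(b)$ for some $j$.*

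*(iii) For such a pair and index there is $\kappa_0>0$ such that*

$$\|w-\nabla q_j(y-s)\|\le\kappa_0\,\|\Pi(y)(\nabla f(y)-w)\| \tag{3.1}$$

*for all $(y,s)\in M\times C$ near $(x^*,x^*-b)$ and all $w\in\mathcal N(s)$.*

Part (i) and the finiteness of the set of values are statements of Sard type, as in [5, 11]. The essential part is (iii). It is a counterpart, for multipliers, of Thom's condition $a_f$ in stratification theory [14, 17], and the idea of its proof comes from there.

From now on we write $f_j=q_j(b)$ and $w_j^*=\nabla q_j(b)$.

**COROLLARY 3.2.** *Let A.1–A.2 hold, let $b\notin E$, let $K\subset\Omega$ be compact, and let $\epsilon>0$. There are $\delta_1,\kappa_1>0$ such that every complementary pair with $x\in K$ and $r(x,w)\le\delta_1$ admits an index $j$ with*

$$|f(x)-f_j|\le\epsilon,\qquad \|w-w_j^*\|\le\kappa_1\,r(x,w). \tag{3.2}$$

*Proof.* Otherwise there are complementary pairs $(x_i,w_i)$, with $x_i\in K$ and $r(x_i,w_i)\le1/i$, for which (3.2) with $\kappa_1=i$ fails for every $j$. We may assume $x_i\to x^*\in M$.

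If $\|w_i\|\to\infty$ along a subsequence, a limit point of $w_i/\|w_i\|$ contradicts theorem 3.1(i). We may thus assume $w_i\to w^*$. Then $(x^*,w^*)$ is a KKT pair, with some index $j$, and $f(x_i)\to f_j$.

By (2.1) there are $y_i\in M$ with $\|y_i-x_i\|=O(\|h(x_i)\|)$. Apply (3.1) with $y=y_i$ and $s=x_i-b$. Since $\Pi$, $\nabla f$, and $\nabla q_j$ are locally Lipschitz, we obtain $\|w_i-w_j^*\|=O(r(x_i,w_i))$, a contradiction. □

No such bound holds for $x$ or $\lambda$. Take $f=x_1^{2p}+x_1x_2$, $h=x_2$, and any negative lower bounds. At $x=(t,0)$ and $w=0$ the residual is $2p|t|^{2p-1}$, whereas the errors in $x$ and in $\lambda(x,w)$ both equal $|t|$.

## 4. Convergence analysis

Deriving a linear rate from an error bound is a familiar step [7, 13]. Here the bound controls only $w$, and the iterates may jump between distant solution sets. The descent condition (2.3) limits the number of jumps that matter.

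**THEOREM 4.1.** *Let A.1–A.2 hold, let $b\notin E$, let $K\subset\Omega$ be compact, and fix $w_0$, $\sigma$, and $\tau$. There are positive scalars $\delta$, $\bar\mu$, $\kappa$, with $\kappa\bar\mu\le1/2$, such that every sequence of algorithm 2.1 with*

$$\{x_k\}\subset K,\qquad \mu_0\le\bar\mu,\qquad \min\{\|h(x_0)\|,\|h(x_1)\|\}\le\delta$$

*has the following properties.*

*(i) For all $k\ge0$, $r_{k+1}\le\kappa\mu_k$. For all $k\ge1$, with at most $J-1$ exceptions,*

$$r_{k+1}\le\kappa\mu_k\,r_k. \tag{4.1}$$

*(ii) There is $j$ such that $f(x_k)\to f_j$ and, for all large $k$,*

$$\|w_{k+1}-w_j^*\|\le\kappa\mu_k\,\|w_k-w_j^*\|. \tag{4.2}$$

*(iii) Every accumulation point of $\{x_k\}$ forms a KKT pair with $w_j^*$.*

*Proof.* **A. The constants.** Let $\omega\ge\max\{1,\|w_0\|\}$ satisfy $\omega\ge1+\|w_j^*\|$ for all $j$. Take $c_0$ from lemma 2.2, and put $c_1=c_0(1+\sigma)$ and $c_2=2c_0c_1$. Require $c_0\bar\mu\le1$ and $\sigma\bar\mu\le1/2$. Whenever $\|w_k\|\le\omega$, (2.2) and (2.6) give

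$$r_{k+1}\le c_1\mu_k\|w_{k+1}-w_k\|\le c_2\,(\mu_k+\|h(x_{k+1})\|). \tag{4.3}$$

Let $\gamma$ be the least gap between the values $f_j$, with $\gamma=1$ if $J\le1$. Apply corollary 3.2 with $\epsilon=\gamma/3$, and reduce $\delta_1$ so that $\kappa_1\delta_1\le1$. Let $c_3$ bound $|\ell(x,\lambda(x,w))|$ for $x\in K$ and $\|w\|\le\omega$. Choose any $\delta\in(0,\delta_1/(3c_2)]$, set $\kappa=2c_1\max\{\omega,\kappa_1\}$, and require

$$\bar\mu\le\delta,\qquad 4c_3\bar\mu\le3\delta^2,\qquad \kappa\bar\mu\le\min\{\delta,1/2\}.$$

One more restriction on $\bar\mu$ is made in step C.

**B. Boundedness of the multipliers.** If $\|w_k\|\le\omega$ and $\|h(x_k)\|\le\delta$, then (2.3) gives

$$\|h(x_{k+1})\|^2\le\|h(x_k)\|^2+4c_3\mu_k\le4\delta^2. \tag{4.4}$$

We show by induction that $\|w_k\|\le\omega$ and $\|h(x_{k+1})\|\le2\delta$. For $k=0$ this follows from the hypotheses and (4.4).

If it holds for $k$, then (4.3) gives $r_{k+1}\le3c_2\delta\le\delta_1$. So (3.2) holds at $(x_{k+1},w_{k+1})$ with an index $j(k+1)$, and therefore $\|w_{k+1}\|\le\omega$. Using (4.3) again,

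$$r_{k+1}\le2c_1\omega\mu_k\le\kappa\mu_k\le\delta. \tag{4.5}$$

Now (4.4), at the next index, completes the induction.

**C. The index does not increase.** Let $k\ge1$. By (4.5), both $\|h(x_k)\|$ and $\|h(x_{k+1})\|$ are at most $\kappa\mu_k/\tau$. At these two points $P(\cdot;w_k,\mu_k)$ thus differs from $f$ by $O(\mu_k)$. Hence (2.3) gives

$$f(x_{k+1})\le f(x_k)+c_4\mu_k,$$

with $c_4$ independent of $\bar\mu$ and of the sequence. Require $c_4\bar\mu<\gamma/3$. Then $f_{j(k+1)}<f_{j(k)}+\gamma$, so $j(k+1)\le j(k)$. The index therefore changes at most $J-1$ times.

**D. Contraction.** Suppose $j(k+1)=j(k)=j$. By (4.3) and (3.2),

$$r_{k+1}\le c_1\mu_k\left(\kappa_1r_{k+1}+\|w_k-w_j^*\|\right).$$

Since $c_1\kappa_1\mu_k\le1/2$, we get $r_{k+1}\le2c_1\mu_k\|w_k-w_j^*\|$. Applying (3.2) on the right gives (4.1), and applying it on the left gives (4.2).

Thus $r_k\to0$ and $w_k\to w_j^*$ for the final index $j$, which proves (iii). At an accumulation point, $f$ takes one of the values $f_1,\dots,f_J$ and lies within $\gamma/3$ of $f_j$. Hence $f(x_k)\to f_j$. □

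The rate is Q-linear for a fixed parameter $\mu$, and Q-superlinear if $\mu_k\to0$. For fixed $\mu$, the $i$-th iterate in a block of constant index has residual at most $(\kappa\mu)^i$. So for $0<\epsilon<1$ at most

$$J\,\frac{\log(1/\epsilon)}{\log(1/(\kappa\mu))}$$

outer iterations end with a residual above $\epsilon$.

**REMARK 4.2.** Suppose that $K=\{x\in\Omega\cap(b+C):\|h(x)\|\le\rho\}$ is compact for some $\rho>0$. Take $\delta<\rho/2$ and $\|h(x_0)\|\le\delta$. By (4.4), a minimizer of $P(\cdot;w_k,\mu_k)$ on $K$ is a local minimizer on $b+C$. Paired with its gradient, it is acceptable in step 1.1. Sequences as in theorem 4.1 therefore exist in this case.

Avelino and Vicente ask whether their method can be globalized in the manner of [6]. For generic bounds, a simple restart rule gives an alternative of the same kind. It needs neither $\bar\mu$ nor a nearly feasible start.

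**COROLLARY 4.3.** *Let A.1–A.2 hold and let $b\notin E$. Run algorithm 2.1 with $w_0=0$ and any constant $\mu>0$. Whenever $r_{k+1}>r_k/2$ with $k\ge1$, begin a new run from $x_{k+1}$, with $w_0=0$ and $\mu$ halved. Suppose that all iterates exist and lie in a compact set $K\subset\Omega$. Then one of the following holds.*

*(a) There is a last run, and in it $r_{k+1}\le r_k/2$ for all $k\ge1$.*

*(b) There are infinitely many runs, and every accumulation point of their first iterates $x_1$ is an infeasible stationary point of $\|h\|^2$ on $b+C$.*

*Proof.* Suppose that there are infinitely many runs, so that $\mu\to0$. By (2.2) and (2.6b), $\mu w_1$ stays bounded over the runs. Then (2.2) and (2.4) give $\mu w_1-\nabla h(x_1)h(x_1)\to0$. Since $\mu w_1\in\mathcal N(x_1-b)$, the accumulation points are stationary.

If one of them is feasible, the proof of theorem 4.1, with $\tau=1/2$, applies to some run. By (4.5) it applies to all later runs. Step C uses only (2.3), (4.5), and $\|w_k\|\le\omega$, so the index does not increase across a restart either. By step D, every restart requires a strict decrease of the index. This cannot happen infinitely often. □

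The constant $\kappa_1$ may be large at a degenerate solution, but it does not enter the asymptotic rate. The next result is analogous to the description of the traditional rate by the Hessian of the primal functional [3].

**THEOREM 4.4.** *In the setting of theorem 4.1, let $\sigma=0$ and let $\mu_k=\mu$ be constant and sufficiently small. Put $w^*=w_j^*$, $H=\nabla^2q_j(b)$, and*

$$T_k=B\left(\mu^{-1}I-B^\top GB\right)^{-1}B^\top,\qquad G=\nabla^2_{xx}\ell(x,\lambda(x,w^*)),$$

*all evaluated at $x=x_{k+1}$. Then*

$$w_{k+1}-w^*=(I+HT_k)^{-1}HT_k\,(w_k-w^*)+o(\|w_k-w^*\|).$$

*In particular, the convergence is Q-superlinear if $H=0$.*

*Proof.* For small $\mu$ we have $T_k=O(\mu)$, and both inverses exist and are bounded in $k$. Write $x=x_{k+1}$, $h=h(x)$, and $\nu=Bh$. Step D above gives $\|h\|=O(\|w_k-w^*\|)$.

Since $\Pi(x)(\nabla f(x)-w_k)\to0$, formula (2.5) gives $\nabla_x\lambda(x,w_k)h=-G\nu+o(\|h\|)$. Multiplying (2.4) by $B^\top$ and solving for $h$, we find

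$$\nu=T_k(w_{k+1}-w_k)+o(\|h\|). \tag{4.6}$$

Next, $h(x-\nu)=O(\|h\|^2)$. By (2.1) there is $y\in M$ with $y=x-\nu+O(\|h\|^2)$. Put $\lambda^+=\lambda(x,w_k)+h/\mu$, so that $\lambda^+-\lambda(x,w^*)\to0$. Taylor's formula gives

$$w_{k+1}=\nabla_x\ell(x,\lambda^+)-G\nu+o(\|h\|)=\nabla_x\ell(y,\lambda^+)+o(\|h\|).$$

Therefore $\Pi(y)(\nabla f(y)-w_{k+1})=o(\|h\|)$.

The accumulation points of $\{x_k\}$ form a compact set of KKT points of index $j$. So (3.1) applies for large $k$, with one constant and with $s=x-b$. It yields

$$w_{k+1}=\nabla q_j(b+y-x)+o(\|h\|)=w^*-H\nu+o(\|h\|).$$

Substituting (4.6) finishes the proof. □

This proof gives a meaning to the cross term $\nabla_x\lambda\,h$, which is an obstacle in [2]. To first order, it carries the gradient of the Lagrangian from $x$ back to the unperturbed manifold $M$. The iteration therefore perturbs only the bounds.

Theorem 4.1 does not assert that $\{x_k\}$ converges, since step 1.1 may select any point of a continuum. To obtain convergence we specify the inner solver.

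**A.3** The parameter $\mu$ is constant and $\sigma>0$. Step 1.1 generates from $z_0=x_k$ complementary pairs $(z_i,v_i)$, $i\ge1$, with $z_i\in K$, and accepts the first one satisfying (2.2). For a fixed $a>0$,

$$P(z_i;w_k,\mu)\le P(z_{i-1};w_k,\mu)-a\|z_i-z_{i-1}\|^2,$$
$$a\|\nabla P(z_i;w_k,\mu)-v_i\|\le\|z_i-z_{i-1}\|.$$

For $C^3$ data, projected gradient steps in $K$ with a small fixed stepsize $t$ satisfy these inequalities, with $v_i=\nabla P(z_{i-1};w_k,\mu)+(z_i-z_{i-1})/t$.

**THEOREM 4.5.** *In the setting of theorem 4.1, let A.3 hold. Then the sequence of all inner iterates has finite length, and $(x_k,w_k)$ converges to a KKT pair. The residuals $r(z_i,v_i)$ of all inner iterations have a finite sum.*

*Proof.* We use the following consequence of [1, theorem 2.9] and [4]. Let $\Psi$ be definable, continuous on a closed domain, and $+\infty$ elsewhere. Let $\{u_l\}$ be a bounded sequence in that domain, and put $d_l=\|u_l-u_{l-1}\|$. If

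$$\Psi(u_l)\le\Psi(u_{l-1})-a\,d_l^2,\qquad \operatorname{dist}(0,\partial\Psi(u_l))=O(d_l), \tag{4.7}$$

where $\partial$ is the limiting subdifferential, then $\sum d_l<\infty$.

Let $w^*=w_j^*$, and let $K'\subset\Omega$ be a compact semialgebraic neighborhood of $K$. Define

$$\Psi(z,w)=P(z;w,\mu)+c_5\|w-w^*\|^2,\qquad z\in K'\cap(b+C).$$

To an inner pair $(z,v)$ of iteration $k$, associate $u_l=(z,w_k)$ if it is rejected and $u_l=(z,w_{k+1})$ if it is accepted. We consider only $k$ for which (4.2) holds from then on.

For a rejected pair, the first part of (4.7) is contained in A.3. For an accepted pair put $\Delta=w_{k+1}-w_k$. By (4.3), the change of multiplier increases $P$ by $\Delta^\top Bh=O(\|\Delta\|^2)$. By (4.2),

$$\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2\ge\tfrac34\|w_k-w^*\|^2\ge\tfrac13\|\Delta\|^2 .$$

So the first part of (4.7) holds if $c_5$ is large. Since $\Psi$ is bounded along the sequence, $d_l\to0$.

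For the second part, note that $\|v-w_k\|=O(d_l)$. This is clear for an accepted pair. For a rejected pair it follows from A.3 and the failure of (2.2). Hence $v\to w^*$, and (2.6a) gives $r(z,v)=O(d_l)$.

Only finitely many multipliers occur in (3.2), so the one assigned to $(z,v)$ is eventually $w^*$. Thus $\|v-w^*\|=O(d_l)$, and also $\|w_k-w^*\|=O(d_l)$. At $u_l=(z,w)$, a subgradient of $\Psi$ is

$$\big(\nabla P(z;w,\mu)-v,\ \ B(z)h(z)+2c_5(w-w^*)\big).$$

It is $O(d_l)$ by these estimates and A.3, because $\nabla P$ is affine in $w$ with bounded coefficients. Therefore $\sum d_l<\infty$, and all assertions follow. □

An inner loop might never end. In that case the cited result, applied with $w_k$ frozen, shows that $z_i$ converges. The failure of (2.2) then gives $v_i\to w_k$, and the limit is a KKT pair by (2.6a).

## 5. Comparison with the traditional method

Individual examples in which the traditional method oscillates are known [8, 20]. We need a failure that no shift of the bounds removes.

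Let $2\le p<d$. Let $A\in\mathbb R^{d\times d}$ be symmetric and tridiagonal with nonzero subdiagonal entries, and let $D$ be diagonal with distinct diagonal entries. Consider, for $X\in\mathbb R^{d\times p}$ and $z\in\mathbb R$,

$$\min\ \operatorname{tr}(X^\top AX)\quad\text{s.t.}\quad X^\top X-I=0,\quad \operatorname{tr}(X^\top DX)-z=0,\quad z\ge\beta. \tag{5.1}$$

The first constraint takes values in the symmetric matrices, with the Frobenius inner product. Assumptions A.1–A.2 hold with $\Omega=\{(X,z):\operatorname{rank}X=p\}$ and $C=\mathbb R^{d\times p}\times\mathbb R_+$. No solution is isolated, because the problem is invariant under $X\mapsto XQ$ for orthogonal $Q$.

Every matrix $A+tD$ is an unreduced symmetric tridiagonal matrix, so its eigenvalues are simple. Their gaps tend to infinity with $|t|$. Hence all gaps are at least some $\gamma_0>0$, for every $t\in\mathbb R$.

**THEOREM 5.1.** *Put $c=\gamma_0/(\sqrt2\max\{1,2\|D\|^2\})$.*

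*(a) For every $\beta$, every $\mu>0$, and every $\lambda$, each local minimizer of $L(\cdot;\lambda,\mu)$ subject to $z\ge\beta$ satisfies*

$$\|X^\top X-I\|_F\ge\min\{1,c\mu\}.$$

*(b) For all but finitely many $\beta$, every $w_0$, and every sufficiently small fixed $\mu$, the following holds. From any feasible point, algorithm 2.1 can be carried out with exact local minimizers in $\{\|h\|\le1/2\}$, and its multipliers and residuals then converge Q-linearly.*

*Proof.* The set $b+C$ depends only on the last component $\beta$ of $b$. The values $\beta$ for which $E$ contains every such $b$ form a definable subset of $\mathbb R$ with empty interior, hence a finite set. Since $\{\|h\|\le1/2\}$ is a compact subset of $\Omega$, part (b) follows from theorem 4.1 and remark 4.2.

For (a), write $\lambda=(\Lambda,\eta)$ and $U=X^\top X-I$. We may assume $\|U\|_F<1$, so that $X$ has full rank. Stationarity in $X$ reads

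$$(A+tD)X+X\Lambda^+=0,\qquad \Lambda^+=\Lambda+U/\mu,\quad t=\eta+(\operatorname{tr}(X^\top DX)-z)/\mu. \tag{5.2}$$

Multiplication by $X^\top$ shows that $(I+U)\Lambda^+$ is symmetric, so $U$ and $\Lambda^+$ commute. Replacing $(X,\Lambda)$ by $(XQ,Q^\top\Lambda Q)$, we may assume that $U$, $\Lambda^+$, and $\Lambda$ are diagonal.

Then $X=Y(I+U)^{1/2}$, where the columns $y_i$ of $Y$ are orthonormal eigenvectors of $A+tD$ with eigenvalues $\theta_i=-\Lambda^+_{ii}$. Put $\theta=\theta_1-\theta_2$ and $u=U_{11}-U_{22}$. We have $|\theta|\ge\gamma_0$. Let $Q_\alpha$ be the rotation of the first two coordinates for which the first column of $YQ_\alpha$ is $y_1\cos\alpha+y_2\sin\alpha$.

Along the curve $XQ_\alpha$, the only term of $L$ that varies is $\langle\Lambda,U\rangle$. It changes by

$$-(\Lambda_{11}-\Lambda_{22})\,u\sin^2\alpha=(\theta u+u^2/\mu)\sin^2\alpha .$$

Along the curve $YQ_\alpha(I+U)^{1/2}$, the matrix $U$ is constant and $L$ changes by

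$$-\theta u\sin^2\alpha+\frac1{2\mu}\left(2u\alpha\,y_1^\top Dy_2+O(\alpha^2)\right)^2 .$$

Both changes are nonnegative for small $\alpha$. Therefore

$$|\theta u|\le\max\{1,2\|D\|^2\}\,u^2/\mu. \tag{5.3}$$

Suppose $u=0$. Then $L$ is constant along the first curve, so $XQ_\alpha$ is a local minimizer for small $\alpha$, with the same $U$, $\Lambda^+$, and $t$. By (5.2), $y_1\cos\alpha+y_2\sin\alpha$ is an eigenvector of $A+tD$. This is impossible for small $\alpha\ne0$, because $\theta\ne0$.

Hence $u\ne0$, and (5.3) gives $\|U\|_F\ge|u|/\sqrt2\ge c\mu$. □

In (5.1) the equality multipliers rotate along an orbit of solutions, while the multiplier of the bound stays constant. The opposite situation can occur at an exceptional bound. Consider

$$\min\ (1+x_1)x_3\quad\text{s.t.}\quad x_1+x_2-1=0,\quad x_3+x_4-1=0,\quad x\ge0. \tag{5.4}$$

The solutions are the feasible points with $x_3=0$. Their multipliers are $\lambda=0$ and $w=(0,0,1+x_1,0)$.

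**PROPOSITION 5.2.** *For problem (5.4), let $0<\mu\le1$ and $K=\{x\ge0:\|h(x)\|\le1\}$. For every $w$, each minimizer of $P(\cdot;w,\mu)$ on $K$ satisfies $\|h\|\ge\mu/6$. If $\mu\|\lambda_0\|<1$, the traditional method with global minimization finds an exact solution in two iterations.*

*Proof.* Here $\lambda(x,w)=\frac12(w_1+w_2-x_3,\ w_3+w_4-1-x_1)$. With $\pi=\lambda(x,w)+h/\mu$,

$$\nabla P=(x_3+\pi_1-h_2/2,\ \ \pi_1,\ \ 1+x_1+\pi_2-h_1/2,\ \ \pi_2).$$

At a minimizer with $\|h\|<1$, this vector is nonnegative and complementary to $x$. Its third component is positive, so $x_3=0$. Then $x_4>0$, so $\pi_2=0$. Since $x_1+x_2>0$, we have $\pi_1\in\{0,h_2/2\}$. Thus

$$P=h_1\pi_1-\|h\|^2/(2\mu)\ge-\|h\|^2/\mu .$$

On the other hand, one of the choices $x_1\in\{0,1\}$ gives $|\lambda_2(x,w)|\ge1/4$. Complete it by $x_2=1-x_1$, $x_3=0$, and $h_2=-\operatorname{sign}(\lambda_2)\mu/4$. This point of $K$ has $P\le-\mu/32$. Hence the minimizer has $\|h\|^2\ge\mu^2/32$.

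For the traditional method, $L$ equals $f+\|h+\mu\lambda\|^2/(2\mu)$ up to a constant. Both terms are nonnegative on the orthant, and they can vanish together when $\mu\|\lambda\|<1$. So the first update gives $\lambda=0$, and the next minimizer has $f=0$ and $h=0$. □

The gradient above has norm at most 4 at these minimizers when $\|h\|<1$. For bounded $w$ and small $\mu$, the inequality $P\le0$ forces $\|h\|<1$. The minimizers therefore generate a sequence of algorithm 2.1 in $K$, and the exceptional set in theorem 4.1 cannot be dropped.

Problem (5.4) also shows that the assertion on second-order *necessary* conditions in [2, theorem 3.1], which we have not used, needs an additional hypothesis. At the solution $x^*=(\frac12,\frac12,0,1)$, with multiplier $w^*$,

$$P(x^*+(t,-t,0,s);w^*,\mu)=-ts/2+s^2/(2\mu),$$

and this form is indefinite for every $\mu$.

## 6. Conclusions and future research

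The choice of the explicit multipliers matters once second-order sufficiency fails. For tame problems with generic bounds, the multipliers of the bounds are insensitive to the degeneracy, and the method of [2] inherits a linear rate under the hypotheses of theorem 4.1. This favors the method when the equalities are structural, like orthogonality constraints, and the bounds are numerical data.

The linear rate counts outer iterations, and its constants depend on $b$ and are not explicit. A prescribed bound, such as $b=0$, may be exceptional. It would be useful to estimate $\bar\mu$ in terms of the distance from $b$ to $E$, and to design a method that decides during the run which multipliers to keep explicit.

## Appendix

We prove theorem 3.1. Sets and maps described from definable ones by first-order formulas are definable. We also use the following standard facts [9, 10]. Balls are always open and nonempty.

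- **(D1)** A definable set with empty interior is nowhere dense and has measure zero. Hence, if countably many definable subsets cover a ball, one of them contains a ball.
- **(D2)** A definable map on an open set is $C^1$ on a dense open definable subset.
- **(D3)** If $V\subset\mathbb R^n\times\mathbb R$ is definable with empty interior, there are finitely many disjoint open definable sets $U\subset\mathbb R^n$ with dense union, over each of which $V$ consists of the graphs of definable $C^2$ functions $q_1<\dots<q_J$, with $J\ge0$.
- **(D4)** A definable family of nonempty sets has a definable selection.
- **(D5)** A definable function on $(0,\eta)$ is, on some interval $(0,\eta')$, continuous and either constant or strictly monotone.

The proof has five steps.

*Proof.* **A. Limits and derivatives.** Let $O$ be a ball. Let $\phi$ be a definable vector function on $O\times(0,\eta)$ with $\phi(b,t)\to0$ as $t\downarrow0$, for each $b$. We claim that, after shrinking $O$ and $\eta$, the map $\phi$ is $C^1$ and $\partial_b\phi(b,t)\to0$ for each $b\in O$.

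By (D2) and (D3), for each $b$ in a smaller ball, $\phi$ is $C^1$ near $(b,t)$ for all but finitely many $t$. Apply (D1) to the sets of those $b$ for which this holds for all $t<1/\nu$, where $\nu$ is a large integer. This makes $\phi$ of class $C^1$ on a smaller product $O\times(0,\eta)$.

By (D5), each entry $\partial\phi_i/\partial b_l$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. Suppose that this limit is positive on a ball. By (D1), there are a smaller ball and an integer $\nu$ such that $\partial\phi_i/\partial b_l>1/\nu$ there for all $t<1/\nu$. Integration along a fixed segment in the $l$-th coordinate direction contradicts $\phi_i\to0$ at its endpoints.

Negative limits are excluded in the same way. So the set where some limit is nonzero is nowhere dense, and we take a ball that avoids it.

**B. Orthogonality and part (i).** Let $y\in M$ and $s\in C$ be $C^1$ functions of a parameter in an open set. At any parameter value, and for any $w\in\mathcal N(s)$, their Jacobians satisfy

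$$\Pi(y)\,\partial y=\partial y,\qquad w^\top\partial s=0. \tag{$*$}$$

The first identity comes from $h(y)=0$. The second holds because $w^\top s(\cdot)$ has a minimum at that parameter value.

Let $E_1$ be the definable set of those $b$ for which (i) fails, and suppose that it contains a ball. By (D4) and (D2), on a smaller ball we can select a $C^1$ feasible point $x(b)$ and a vector $w(b)\ne0$ violating (i). By $(*)$,

$$w^\top\partial_bx=(\Pi w)^\top\partial_bx=0,\qquad w^\top(\partial_bx-I)=0 .$$

Thus $w=0$, a contradiction. So $E_1$ has empty interior.

**C. The critical values.** Let $V$ be the set of points $(b,f(x))$ such that $(x,w)$ is a KKT pair for the bounds $b$, for some $w$. If $V$ contained a ball, we could select on a smaller ball KKT pairs with $x(b,t)$ of class $C^1$ and $f(x(b,t))=t$. By $(*)$ and $\Pi(\nabla f-w)=0$,

$$1=\nabla f^\top\partial_tx=w^\top\partial_tx=w^\top\partial_t(x-b)=0 .$$

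So $V$ has empty interior, and (D3) provides the sets $U$ and the functions $q_j$.

**D. The estimate (3.1).** Fix one set $U$ and one function $q=q_j$ on it. Put

$$N=\{(y,s)\in M\times C:\ y-s\in U\},\qquad F(y,s)=f(y)-q(y-s).$$

For $z=(y,s)\in N$ and $w\in\mathcal N(s)$, write

$$g=\Pi(y)(\nabla f(y)-w),\qquad \xi=w-\nabla q(y-s).$$

Call $b\in U$ *bad* if there is $\bar z=(\bar y,\bar s)\in N$, with $\bar y-\bar s=b$ and $F(\bar z)=0$, such that for every $t\in(0,1)$ some $z$ and $w$ as above satisfy

$$\|z-\bar z\|<t,\qquad \|g\|<t\,\|\xi\|.$$

The bad points form a definable set. Suppose that it contains a ball $O$, and select $\bar z(b)$, $z(b,t)$, and $w(b,t)$ definably.

We first arrange that $F(z(b,t))$ does not depend on $b$. The function $\psi(b,t)=F(z(b,t))$ tends to zero as $t\downarrow0$. By (D5) and (D1), we can shrink $O$ and find $\eta$ so that one of three cases holds for all $b\in O$. On $(0,\eta)$, the function $\psi(b,\cdot)$ is identically zero, or continuous and strictly increasing, or continuous and strictly decreasing.

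In the first case nothing is needed. In the other two, $t\mapsto|\psi(b,t)|$ is an increasing homeomorphism onto an interval $(0,\eta(b))$. We use it as the new parameter, again called $t$. By (D1), after shrinking $O$ these intervals contain a common interval $(0,\eta)$. Then $F(z(b,t))$ is identically $t$ or identically $-t$.

In every case the maps remain definable, $F(z(b,t))$ is independent of $b$, and $\xi\ne0$. Moreover, for each $b\in O$,

$$z(b,t)\to\bar z(b),\qquad \|g\|/\|\xi\|\to0\qquad(t\downarrow0).$$

Shrink $O$ so that $\bar z$ is $C^1$, and apply step A to $z-\bar z$. At a fixed $b$ in the resulting ball, the matrices $Y=\partial_by$ and $S=\partial_bs$ converge as $t\downarrow0$. Since $\bar y(b)-\bar s(b)=b$, we have $Y-S\to I$.

Now differentiate $F(z(b,t))$ with respect to $b$ and use $(*)$:

$$0=\nabla f(y)^\top Y-\nabla q(y-s)^\top(Y-S)=g^\top Y+\xi^\top(Y-S).$$

Divide by $\|\xi\|$ and let $t\downarrow0$. The first term on the right tends to zero, while the norm of the second tends to one. This contradiction shows that the bad set has empty interior.

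**E. The exceptional set.** Take the union of $E_1$, the complement of the union of the sets $U$, and the finitely many bad sets. Let $E$ be its closure. By (D1), $E$ is definable, nowhere dense, and of measure zero.

Let $b\notin E$. Part (i) holds by step B. If $(x^*,w^*)$ is a KKT pair, step C gives $f(x^*)=q_j(b)$ for some $j$. The corresponding function $F$ vanishes at $\bar z=(x^*,x^*-b)$.

Since $b$ is not bad, there is $t>0$ such that $\|g\|\ge t\|\xi\|$ for all $z\in N$ with $\|z-\bar z\|<t$ and all $w\in\mathcal N(s)$. This is (3.1) with $\kappa_0=1/t$. Taking $z=\bar z$ and $w=w^*$ gives $w^*=\nabla q_j(b)$, which completes part (ii). □
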